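# Efficiency of Restricted Tolls with Heterogeneous Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonifaci, Salek and Schäfer studied non-atomic routing games in which the toll on an arc is at most ε times its latency. For polynomial latencies of degree at most p, they showed that such tolls bring the cost within an explicit factor λ(ε, p) of the optimum, where λ = 1 for ε ≥ p. Their players all value money equally. For unrestricted tolls this assumption is known to be unnecessary.

We determine how far it can be relaxed for restricted tolls, when toll sensitivities lie in [1, K]. In multi-commodity networks the guarantee λ survives if and only if K ≤ (λ(1+ε) − 1)/ε. Beyond this value it fails for all restricted tolls, even those designed with full knowledge of the instance. For K > 1, no finite ε guarantees an optimal flow, even with a single commodity. For ε ≥ p we find the exact leading term of the loss. Let h = (p+1)(K−1)/(1+Kε). For fixed p and h → 0, the worst-case relative loss is asymptotic to hp/(p+2) in multi-commodity networks and to h(√(p+1) − 1)/(√(p+1) + 1) in single-commodity networks. In single-commodity series-parallel networks, the guarantee λ holds for every K.

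## 1 Introduction

Tolls can steer selfish traffic to a flow of minimum total latency, but a road authority can rarely charge whatever it likes. Bonifaci, Salek and Schäfer [2] modelled this by an upper bound on the toll of each arc. In a central case of their model, the toll is at most ε times the latency of the arc. We call such tolls *ε-restricted*. The *efficiency* of an instance is the cost of the best flow these tolls can induce, divided by the optimal cost. For polynomial latencies of degree at most p, it is proved in [2] that the efficiency is at most

$$\lambda=\left((1+\varepsilon)\left(1-\frac{p}{p+1}\left(\frac{1+\varepsilon}{p+1}\right)^{1/p}\right)\right)^{-1}\quad\text{if }\varepsilon\le p,\qquad \lambda=1\quad\text{if }\varepsilon\ge p. \tag{1}$$

This bound assumes that every player minimizes latency plus toll. Suppose instead that each player minimizes latency plus α times toll, where the *sensitivity* α ∈ [1, K] depends on the player. There are two reasons to expect (1) to remain valid. Every player responds to money at least as strongly as before. Moreover, unrestricted tolls can induce an optimal flow in every such population [6, 9, 12]. This leads to two questions.

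1. For which K can ε-restricted tolls still guarantee efficiency λ?
2. Does some cap ε guarantee an optimal flow, as ε = p does for identical players? If not, how fast does the loss vanish as ε grows?

**Our Results.** Let E = E(p, ε, K) be the worst-case efficiency over multi-commodity instances with polynomial latencies of degree at most p and sensitivities in [1, K]. Let E₁ be the same quantity for single-commodity instances.

In Section 3 we show that in single-commodity series-parallel networks, all arc loads that are inducible at sensitivity 1 remain inducible when the sensitivities are raised arbitrarily (Theorem 1). Hence (1) holds there for every K. We then derive an exchange inequality that limits what restricted tolls can do in other networks.

In Section 4 we answer the first question for multi-commodity networks (Corollary 2):

$$E=\lambda\quad\Longleftrightarrow\quad K\le K^*:=\frac{\lambda(1+\varepsilon)-1}{\varepsilon}.$$

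Up to K*, the tolls of [2] keep their guarantee. Above K*, there are instances on three vertices in which no ε-restricted tolls attain it. For example, affine latencies and ε = 1/2 give λ = 16/15 and K* = 6/5.

For the second question, put

$$\eta=\frac{K-1}{1+K\varepsilon},\qquad h=(p+1)\eta .$$

For all p, all ε ≥ p and all K > 1 we prove

$$1+\frac h{80}\le E\le 1+\frac{p}{p+2}\,h .$$

For fixed p, as h → 0 within this range, we obtain (Theorems 4–7)

$$\frac{E-1}{h}\to\frac{p}{p+2},\qquad \frac{E_1-1}{h}\to\frac{\sqrt{p+1}-1}{\sqrt{p+1}+1}. \tag{2}$$

The limit covers both large caps and nearly identical players.

Our lower bounds allow the designer to know the instance and to select the equilibrium. The upper bounds in Section 4 hold for every equilibrium, and the toll on an arc depends only on its latency function and on p, ε and K. Knowledge of the instance therefore improves neither K* nor the constants in (2). For K > K* we give bounds and asymptotics, but not the exact value of E.

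**Related Work.** Optimal unrestricted tolls for heterogeneous players were obtained by Cole, Dodis and Roughgarden [6] for one commodity, and by Fleischer, Jain and Mahdian [9] and Karakostas and Kolliopoulos [12] in general. Fleischer [8] bounds the tolls needed in single-source networks in terms of the largest *path* latency of the optimum. Our results rule out such a bound in terms of the latency of the tolled arc.

Jelinek, Klaas and Schäfer [11] study the complexity of computing restricted tolls for heterogeneous players. Fotakis, Kalimeris and Lianeas [10] consider a closely related model in which the surcharge comes from risk aversion. They give worst-case optimal bounds for heterogeneous players on parallel arcs and for homogeneous players on series-parallel networks. Kleer and Schäfer [13] bound the effect of the worst, rather than the best, bounded surcharges on heterogeneous players in series-parallel networks.

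Brown and Marden [3] and Ferguson, Brown and Marden [7] consider unknown sensitivities and show that the loss vanishes as the tolls grow. The latter paper uses the same cap as we do and gives explicit bounds for affine games. The tolls (7) below are those of Brown and Marden [4], who determine their price of anarchy on parallel networks. They also show that on more complex networks, tolls that ignore the network can do harm by sorting the players onto different paths. Our examples exploit sorting too, but they must defeat all restricted tolls at once.

Our multi-commodity upper bounds are smoothness arguments as in [2], with a weight for each class of players; see Meir and Parkes [14] for smoothness with player-specific costs. As observed in [2], the value (1) is also the price of stability of ε-Nash flows [5].

## 2 Preliminaries

An instance consists of a directed graph G = (V, A), latency functions $\ell_a$, and classes i ∈ [k] of players. Class i has a source $s_i$, a sink $t_i$, a demand $r_i>0$ and a sensitivity $\alpha_i\in[1,K]$. The lower bound 1 fixes the unit of money. The instance is *single-commodity* if all classes have the same source s and the same sink t. Unless stated otherwise, $\ell_a(x)=\sum_{d=0}^p q_{a,d}x^d$ with $q_{a,d}\ge0$ and p ≥ 1.

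A feasible flow f routes each demand along simple paths. We write $f^i_a$ for the load of class i on arc a, and $f_a=\sum_i f_a^i$. The cost of f is $C(f)=\sum_a f_a\ell_a(f_a)$. An optimal flow is denoted by f*, and we assume C(f*) > 0. We write $y^+=\max\{y,0\}$.

Tolls τ are *θ-restricted* if $0\le\tau_a(x)\le\theta_a(x)$ for all a and x. They are ε-restricted if this holds with $\theta_a=\varepsilon\ell_a$, where ε > 0. A *Nash flow* is a feasible flow in which each class i uses only shortest paths for the arc costs $\ell_a(f_a)+\alpha_i\tau_a(f_a)$. Equivalently, for every class i and feasible flow g,

$$\sum_{a}\big(\ell_a(f_a)+\alpha_i\tau_a(f_a)\big)(f_a^i-g_a^i)\le0. \tag{3}$$

Nash flows exist when the tolls are continuous. A flow is *inducible* if it is a Nash flow for some restricted tolls. The efficiency of an instance is the infimum of C(f)/C(f*) over inducible flows f. The quantities E and E₁ are the suprema of the efficiency over the respective instances.

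For ε ≤ p, let $\mu=((1+\varepsilon)/(p+1))^{1/p}$. Differentiation shows that

$$\frac1\lambda=\min_{z\ge0}\big(z^{p+1}+(1+\varepsilon)(1-z)\big), \tag{4}$$

with the minimum attained at z = μ. In particular, K* ≥ λ ≥ 1.

We always have E ≥ λ. For ε ≤ p, route one unit of sensitivity 1 over two parallel arcs with latencies $x^p$ and 1+ε. The only inducible flow uses the first arc alone. It costs 1, while the optimum costs 1/λ. (This is the example of [2, Theorem 4], with the constant latency raised from 1 to 1+ε so that the ratio is exactly λ.)

Finally, let $\psi(z)=z^{p+1}-(p+1)z+p$. This function is strictly decreasing on [0, 1], vanishes at 1, and is strictly increasing on [1, ∞).

## 3 Inducible flows for heterogeneous players

### 3.1 Series-parallel networks

In this subsection the latency functions and the thresholds θ are arbitrary non-negative functions. A series-parallel network is built from single arcs by series and parallel composition.

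Given convex arc costs $c_a$, call an s,t-flow *cheapest* if it minimizes $\sum_a c_a(f_a)$ among the flows of its value. The next lemma is a form of the greedy property of Bein, Brucker and Tamir [1].

**Lemma 1.** *Let f be a cheapest flow of value r in a series-parallel network, and let 0 ≤ v ≤ r. Then some cheapest flow g of value v satisfies $g_a\le f_a$ on every arc.*

*Proof.* We use induction on the network. Single arcs and series compositions are immediate.

For a parallel composition, let $V_1,V_2$ be the minimum costs of the two parts as functions of the flow value. Both are convex. The flow f gives an optimal split $r=r_1+r_2$. By induction, it suffices to find an optimal split $v=v_1+v_2$ with $v_1\le r_1$ and $v_2\le r_2$.

Take any optimal split of v and suppose, by symmetry, that $\delta=v_1-r_1>0$. Then $v_2+\delta\le r_2$. Optimality of $(r_1,r_2)$ and convexity of $V_2$ give

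$$V_1(v_1)-V_1(r_1)\ge V_2(r_2)-V_2(r_2-\delta)\ge V_2(v_2+\delta)-V_2(v_2).$$

So the split $(r_1,v_2+\delta)$ is optimal as well. □

**Theorem 1.** *Consider a single-commodity instance on a series-parallel network. Suppose θ-restricted tolls induce f when all sensitivities equal 1. Then for any sensitivities $\alpha_i\ge1$, some θ-restricted tolls induce a flow with the same arc loads as f.*

*Proof.* Let τ induce f, and write $\ell_a,\tau_a$ for the values at $f_a$. Define $c_a(x)=\ell_ax+\tau_a(x-f_a)^+$. Since $\ell_a+\tau_a$ is a subgradient of $c_a$ at $f_a$, the Nash condition shows that f is cheapest.

Order the classes so that $\alpha_1\le\dots\le\alpha_k$. By Lemma 1 there are cheapest flows $0=f^{(0)}\le f^{(1)}\le\dots\le f^{(k)}=f$, where $f^{(j)}$ has value $r_1+\dots+r_j$. The optimality conditions for $f^{(j)}$ provide a subgradient $\ell+\tau^{(j)}$ with two properties:

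- We have $0\le\tau^{(j)}\le\tau$, and $\tau^{(j)}_a=0$ whenever $f^{(j)}_a<f_a$.
- Every s,t-path in the support of $f^{(j)}$ is shortest for $\ell+\tau^{(j)}$.

Let $\Delta_j=1/\alpha_j-1/\alpha_{j+1}$, where $1/\alpha_{k+1}:=0$, and let $\tau'=\sum_j\Delta_j\tau^{(j)}$. Then $0\le\tau'\le\tau/\alpha_1\le\tau$. Route class i along $f^{(i)}-f^{(i-1)}$. Its arc costs, divided by $\alpha_i$, are

$$\ell/\alpha_i+\tau'=\sum_{j\ge i}\Delta_j\big(\ell+\tau^{(j)}\big)+\sum_{j<i}\Delta_j\tau^{(j)}.$$

A path used by class i lies in the support of $f^{(j)}$ for all j ≥ i, so it minimizes each term of the first sum. For j < i its arcs satisfy $f_a^{(j)}<f_a$, so the second sum vanishes on it. The path is therefore shortest for class i. The toll functions $\min\{\tau'_a,\theta_a(x)\}$ are as required. □

Together with the bound of [2] and the two-arc example of Section 2, this gives the following.

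**Corollary 1.** *For single-commodity series-parallel networks with polynomial latencies of degree at most p, the worst-case efficiency of ε-restricted tolls is λ for every K.*

### 3.2 An exchange inequality for general networks

From now on tolls are ε-restricted. Our lower bounds use only two sensitivities. Call the players with α = 1 *hurried* and those with α = K > 1 *thrifty*. Let $f^H_a$ be the load of hurried players on arc a.

**Lemma 2.** *Suppose every player is hurried or thrifty. If f is inducible and g is feasible, then*

$$\eta\sum_a\ell_a(f_a)\,(f_a^H-g_a^H)\le\sum_a\ell_a(f_a)\,(g_a-f_a)^+ .$$

*Proof.* Add the inequalities (3), with weight K for hurried classes and weight 1 for thrifty ones. This gives

$$(K-1)\sum_a\ell_a(f_a)(f^H_a-g^H_a)\le\sum_a\big(\ell_a(f_a)+K\tau_a(f_a)\big)(g_a-f_a).$$

The coefficient of arc a on the right lies between 0 and $(1+K\varepsilon)\ell_a(f_a)$. □

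Thus, if hurried players can save much time by trading routes with thrifty ones, and the trade adds load only to arcs of small latency, then restricted tolls cannot prevent it.

We will apply this twice to the following *triangle network*. It has vertices s, u, v and four arcs:

- $a_1=(s,u)$ with latency $\ell_1$;
- $a_2=(u,v)$ with latency $\ell_2$;
- $a_3=(s,v)$ with constant latency c;
- $a_4=(v,u)$ with latency 0.

One unit of hurried players travels from s to v, along $a_1a_2$ or $a_3$. A thrifty class travels from s to u, along $a_1$ or $a_3a_4$. Let y and y′ be the loads of these two classes on $a_1$.

Suppose an inducible flow has y < 1 and y′ > 0. Obtain g by moving a little hurried flow onto $a_1a_2$ and equally much thrifty flow onto $a_3a_4$. Only the loads of $a_2$ and $a_4$ change, so Lemma 2 yields

$$\eta\big(c-\ell_1(f_{a_1})-\ell_2(f_{a_2})\big)\le\ell_2(f_{a_2}). \tag{5}$$

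## 4 General efficiency of ε-restricted tolls

Our upper bounds use tolls of the form

$$\tau_a(x)=\sum_{d=0}^p\varepsilon_d\,q_{a,d}\,x^d\qquad\text{with rates }\varepsilon_0,\dots,\varepsilon_p\in[0,\varepsilon]. \tag{6}$$

The tolls of [2], applied to each monomial as in that paper, have $\varepsilon_d=\min\{d,\varepsilon\}$.

Fix a continuous weight function $w:[1,K]\to(0,\infty)$. Let m(ξ) and M(ξ) be the minimum and maximum of $w(\alpha)(1+\alpha\xi)$ over α ∈ [1, K]. Call a rate ξ ∈ [0, ε] *(ρ, d)-good* if

$$1-\rho z^{d+1}\le m(\xi)-M(\xi)z\qquad\text{for all }z\ge0.$$

**Lemma 3.** *Let ρ ≥ 1.*

*(a) If $\varepsilon_d$ is (ρ, d)-good for every d, then every Nash flow f for the tolls (6) satisfies $C(f)\le\rho\,C(f^*)$.*

*(b) If good rates exist for d = 0 and d = p, then they exist for all 0 ≤ d ≤ p.*

*Proof.* (a) Let x = f*. Adding the inequalities (3) with weights $w(\alpha_i)$ gives

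$$\sum_{a,d}q_{a,d}\,f_a^d\big(m(\varepsilon_d)f_a-M(\varepsilon_d)x_a\big)\le0 .$$

Each term is at least $q_{a,d}(f_a^{d+1}-\rho x_a^{d+1})$. For $f_a>0$ this follows by taking $z=x_a/f_a$, and for $f_a=0$ it follows by continuity.

(b) Let $\xi_0,\xi_p$ be the good rates, let $L_j(z)=m(\xi_j)-M(\xi_j)z$, and let $\varphi(z)=1-\rho z^{d+1}$. Since $z^{d+1}\ge\min\{z,z^{p+1}\}$, the concave functions $\varphi-L_0$ and $\varphi-L_p$ are never both positive on [0, ∞). By the convex theorem of the alternative [15, Theorem 21.1], some convex combination of them is nowhere positive. As m is concave and M is convex, the same combination of $\xi_0$ and $\xi_p$ is (ρ, d)-good. □

### 4.1 The critical range of sensitivities

**Theorem 2.** *Let ε ≤ p. If $K\le K^*$, then every Nash flow for the rates $\varepsilon_d=\min\{d,\varepsilon\}$ costs at most $\lambda C(f^*)$. If $K>K^*$, then*

$$E\le\lambda+\frac{\varepsilon}{1+\varepsilon}\left(1-\frac{K^*}{K}\right).$$

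*Proof.* Enlarging K only adds instances, so assume K ≥ K*. Take $w(\alpha)=\lambda(1+\varepsilon)/(1+\alpha\varepsilon)$. For ξ ≤ ε, the product $w(\alpha)(1+\alpha\xi)$ is non-increasing in α. Since $\lambda(1+\varepsilon)=1+K^*\varepsilon$, we get

$$M(\xi)=\lambda(1+\xi),\qquad m(\xi)=\frac{1+K^*\varepsilon}{1+K\varepsilon}\,(1+K\xi).$$

First let ε ≤ d ≤ p. The rate ε is (λ, d)-good precisely when $z^{d+1}+(1+\varepsilon)(1-z)\ge1/\lambda$ for all z ≥ 0. For z ≤ 1 this follows from (4). For z ≥ 1 the left side is at least 1, by Bernoulli's inequality.

Next let d < ε and K = K*. The rate d is (λ, d)-good precisely when $\lambda((d+1)z-z^{d+1})\le K^*d$ for all z ≥ 0. This holds because $(d+1)z-z^{d+1}\le d$ and λ ≤ K*. Lemma 3(a) proves the first claim.

For K > K*, let $\xi_0=\varepsilon(1-K^*/K)/(1+K^*\varepsilon)\in[0,\varepsilon]$. Then $m(\xi_0)=1$, and $\rho:=M(\xi_0)$ equals the claimed bound. Thus $\xi_0$ is (ρ, 0)-good. The rate ε is (ρ, p)-good because ρ ≥ λ. Now apply Lemma 3. □

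We next show that no choice of tolls extends the first claim beyond K*.

**Theorem 3.** *Let ε < p and $K>K^*$. There is an instance with three vertices and two commodities whose efficiency exceeds λ.*

*Proof.* The inequality K > K* is equivalent to $(1+\varepsilon)/(1+K\varepsilon)<1/\lambda$. The left side equals 1 − ηε, so we can choose β with

$$1-\eta\varepsilon<\beta<1/\lambda.$$

Take the triangle network with $\ell_1(x)=\beta x^p$, $\ell_2(x)=(1-\beta)x^p$ and c = 1+ε. Give the thrifty class a small demand γ > 0.

Let f be inducible, and suppose y < 1. If y′ > 0, then (5) gives $\eta(1+\varepsilon-(1+\gamma)^p)\le1-\beta$. This fails for small γ, because ηε > 1 − β. If y′ = 0, then $a_1a_2$ costs a hurried player at most $(1+\varepsilon)y^p<c$, which contradicts the use of $a_3$. Hence y = 1, and

$$C(f)=\beta(1+y')^{p+1}+1-\beta+(1+\varepsilon)(\gamma-y')\ge1+\gamma\min\{(p+1)\beta,\,1+\varepsilon\}.$$

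Compare this with the flow that has y = μ − γ and y′ = γ. Using $(p+1)\mu^p=1+\varepsilon$, its cost is

$$\beta\mu^{p+1}+(1-\beta)(\mu-\gamma)^{p+1}+(1+\varepsilon)(1-\mu+\gamma)=\frac1\lambda+\gamma\beta(1+\varepsilon)+O(\gamma^2).$$

It remains to check that $\lambda\beta(1+\varepsilon)<\min\{(p+1)\beta,1+\varepsilon\}$. We have λβ < 1 by the choice of β. Also $\lambda(1+\varepsilon)=(1-p\mu/(p+1))^{-1}<p+1$, because μ < 1. So the efficiency exceeds λ for all sufficiently small γ. □

### 4.2 Large caps in multi-commodity networks

In Theorems 4–7 we assume ε ≥ p and K > 1. Then η ≤ 1/p and 0 < h ≤ 2. Let $\kappa=(\varepsilon+1/K)/(p+1)$, so that κ ≥ 1/K. Following [4], consider the rates

$$\varepsilon_d=\kappa(d+1)-1/K\in[0,\varepsilon]. \tag{7}$$

They satisfy

$$1+\alpha\varepsilon_d=\alpha\kappa\,(d+1+u),\qquad\text{where }u=u(\alpha)=\frac{1/\alpha-1/K}{\kappa}\in[0,h]. \tag{8}$$

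**Theorem 4.** *If ε ≥ p and K > 1, then $E\le1+\frac{p}{p+2}h$.*

*Proof.* Let δ = ph/(p+2) and ρ = 1+δ. Choose b ∈ [0, 1] with (1+h)/(1+bh) = ρ, and let $w(\alpha)=1/(\alpha\kappa(1+bu(\alpha)))$. By Lemma 3, it suffices to show that the rates (7) are good for d = 0 and d = p.

By (8), $w(\alpha)(1+\alpha\varepsilon_d)=(d+1+u)/(1+bu)$. This is monotone in u, so its extreme values are d+1 and ρ(d+1+h)/(1+h). For d = 0 they are 1 and ρ, and so $\varepsilon_0$ is good.

For d = p, the identity p(h − δ) = 2δ shows that the extreme values are p+1 and p+1+γ, where γ = δ(h−1)/(h+1). Since h ≤ 2 and ρ ≤ 1+h, we have |γ| ≤ δ/ρ. The AM–GM inequality, together with $p\rho^{-1/p}\le p-\delta/\rho$ and $\ln\rho\ge\delta/\rho$, gives

$$\rho z^{p+1}\ge(p+1)z-p\rho^{-1/p}\ge(p+1)z-p+\delta/\rho,$$

$$\rho z^{p+1}\ge(p+1)\rho^{1/(p+1)}z-p\ge(p+1+\delta/\rho)z-p.$$

The first line shows that $\varepsilon_p$ is good if γ ≤ 0, and the second shows it if γ ≥ 0. □

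**Theorem 5.** *If ε ≥ p and K > 1, then E ≥ 1 + h/80. For fixed p, as h → 0 within this range, (E − 1)/h → p/(p+2). The lower bounds hold on three vertices with three commodities.*

*Proof.* Fix n ≥ 1 and ζ ∈ (0, 1). Take the triangle network with

$$\ell_1(x)=x^p,\qquad \ell_2(x)=\omega\,(x/n)^p,\qquad c=p+1,\qquad\omega=\frac{\zeta p\eta}{(1+\eta)(1+1/n)^p}.$$

The thrifty class from s to u has demand 1. Add a thrifty class of demand n from u to v, whose only path is $a_2$. With z = y + y′, every feasible flow satisfies

$$C(f)=z^{p+1}+(p+1)(2-z)+\omega n(1+y/n)^{p+1}\ge p+2+\omega n+\psi(z)+(p+1)\omega y .$$

Hence C(f*) = p + 2 + ωn, attained at y = 0 and y′ = 1.

Let f be inducible with y < ζ. If y′ = 0, then z < ζ. If y′ > 0, then (5) gives

$$\eta(p+1-z^p)\le(1+\eta)\,\omega\,(1+1/n)^p=\zeta p\eta,$$

so that $z\ge z_\zeta:=(1+(1-\zeta)p)^{1/p}>1$. Every inducible flow therefore satisfies

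$$C(f)-C(f^*)\ge\min\{(p+1)\omega\zeta,\ \psi(\zeta),\ \psi(z_\zeta)\}. \tag{9}$$

As h → 0, the first term is eventually the smallest. Thus

$$\liminf_{h\to0}\frac{E-1}h\ge\frac{\zeta^2p}{(p+2)(1+1/n)^p}.$$

Letting n → ∞ and ζ → 1, and using Theorem 4, proves the limit.

For the uniform bound take ζ = 1/2 and n = p. Then $\psi(1/2)=2^{-p-1}+(p-1)/2\ge p/4$. Bernoulli's inequality gives $z_\zeta\le3/2$, so $\psi(z_\zeta)=p(1-z_\zeta/2)\ge p/4$. From η ≤ 1/p and $2\le(1+1/p)^p\le3$ we get pη/12 ≤ ω ≤ 1/4. The right side of (9) is therefore at least ph/24, while C(f*) ≤ 13p/4. Their ratio exceeds h/80. □

Since K* = 1 for ε ≥ p, Theorems 2, 3 and 5, together with (1) for K = 1, answer our first question.

**Corollary 2.** *For all p ≥ 1, ε > 0 and K ≥ 1, we have E = λ if and only if $K\le K^*$.*

### 4.3 Large caps in single-commodity networks

With one commodity, each player can compare his path with the average path of the optimum. This improves the leading constant. Let $\sigma=\sqrt{p+1}$ and $c_p=(\sigma-1)/(\sigma+1)$.

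**Theorem 6.** *Let ε ≥ p and K > 1. In a single-commodity instance, every Nash flow f for the rates (7) satisfies*

$$(1-c_ph)\,C(f)\le(e^h-h)\,C(f^*).$$

*In particular, $E_1\le1+c_ph+O(h^2)$ as h → 0.*

*Proof.* Let x = f* and let r be the total demand. Write $\ell_a$ for $\ell_a(f_a)$ and $\hat\ell_a$ for the marginal cost $\ell_a(f_a)+f_a\ell_a'(f_a)$. Then $\ell_a\le\hat\ell_a\le(p+1)\ell_a$. A subscript P denotes the sum along a path P, except that $f_P$ is the total flow on P. By (8), class i uses shortest paths for $\hat\ell+u_i\ell$, where $u_i\in[0,h]$.

Put $X=\sum_a\hat\ell_ax_a$ and $Y=\sum_a\ell_ax_a$. A path P used by class i satisfies $\hat\ell_P+u_i\ell_P\le(X+u_iY)/r$, and hence $\hat\ell_P-X/r\le h(Y/r-\ell_P)^+$. Let $\bar\ell=C(f)/r$. Summing over the used paths, and using C(x) ≤ C(f), gives

$$\sum_a\hat\ell_a(f_a-x_a)\le h\sum_Pf_P\,(\bar\ell-\ell_P)^++h\,\big(Y-C(x)\big)^+. \tag{10}$$

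We first bound the sum on the right. If class i uses P and Q is any path, then $(1+u_i)\ell_P\le(p+1+u_i)\ell_Q$. So the latencies of the used paths lie in an interval $[L,\sigma^2L]$, and L > 0 because C(f) > 0. Bounding the convex function $y\mapsto(\bar\ell-y)^+$ by its chord on this interval gives

$$\sum_Pf_P(\bar\ell-\ell_P)^+\le r\,\frac{(\bar\ell-L)(\sigma^2L-\bar\ell)}{(\sigma^2-1)L}=C(f)\,\frac{\sigma^2+1-\bar\ell/L-\sigma^2L/\bar\ell}{\sigma^2-1}\le c_p\,C(f).$$

Next, write the left side of (10) as C(f) − C(x) + B. Convexity of C gives B ≥ 0. Expanding into monomials,

$$h\big(Y-C(x)\big)-B=\sum_{a,d}q_{a,d}\Big((d+1+h)x_af_a^d-df_a^{d+1}-(1+h)x_a^{d+1}\Big).$$

By the AM–GM inequality,

$$(d+1+h)x_af_a^d-df_a^{d+1}\le\Big(1+\frac h{d+1}\Big)^{d+1}x_a^{d+1}\le e^hx_a^{d+1}.$$

Together with B ≥ 0, this yields $h(Y-C(x))^+-B\le(e^h-1-h)C(x)$. Substituting both estimates into (10) proves the claim. □

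For the matching example we build a network in which most of the optimal flow alternates between fast and slow arcs. A player can avoid the slow arcs by making small detours over a busy road. The detours are too short for restricted tolls to deter the hurried players, but each of them delays the other users of that road.

**Theorem 7.** *For fixed p, as h → 0 with ε ≥ p and K > 1, we have $(E_1-1)/h\to c_p$. The lower bound holds for acyclic networks with two classes of players.*

*Proof.* By Theorem 6, only the lower bound is needed.

*The network.* Fix positive integers F, S, n and N > F + S, and fix ζ ∈ (0, 1). Let

$$\omega=\frac{\zeta p\eta}{(1/F+1/S)(1+1/n)^p},$$

which is less than 1 for small η. Each vertex has a *level* in [0, N]. The only vertex of level 0 is s, and the only vertex of level N is t. There are three kinds of *main arcs*. The length |a| of a main arc is the difference between the levels of its ends.

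- For each integer j with −F < j < N, a *fast arc* leads from level max{j, 0} to level min{j+F, N}. Its latency is $|a|x^p$.
- For each integer j with −S < j < N, a *slow arc* leads from level max{j, 0} to level min{j+S, N}. Its latency is the constant (p+1)|a|.
- The *highway* is an s,t-path with inner vertices at levels 1−ω, 1, 2−ω, 2, …, N−1−ω, N−1. Its arcs have latency $|a|(x/n)^p$. The arcs from level j−ω to level j are *short*, and the others are *long*.

Apart from s and t, each fast or slow arc has its own end vertices. At each level j ∈ {1, …, N−1}, exactly one fast arc and one slow arc end, and exactly one of each begins. There we add five arcs of latency 0:

- three *connectors* from an ending arc to a beginning arc, of types fast–slow, slow–fast and slow–slow;
- an *entry ramp* from the head of the ending fast arc to the highway vertex at level j−ω;
- an *exit ramp* from the highway vertex at level j to the tail of the beginning fast arc.

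The network is acyclic. The hurried demand is F + n and the thrifty demand is S.

*The cost of a flow.* The main arcs of an s,t-path have total length N, plus ω for each entry ramp on the path. The fast arcs have total length FN, and the highway has length N. Let $n_a=1$ on fast arcs and $n_a=n$ on highway arcs. On these arcs,

$$f_a\ell_a(f_a)=|a|\big((p+1)f_a-pn_a+n_a\psi(f_a/n_a)\big).$$

Let J be the total load on the entry ramps. Summing over all main arcs gives

$$C(f)=N\big(F+n+(p+1)S\big)+(p+1)\omega J+\sum_{a\text{ fast or highway}}|a|\,n_a\,\psi(f_a/n_a). \tag{11}$$

The last two terms vanish for the flow with load n on the highway and load 1 on all fast arcs, slow arcs, fast–slow connectors and slow–fast connectors. So the first term is C(f*).

Now take any sequence of parameters with η → 0, and inducible flows f whose cost is within o(η) of the infimum. All o(1) terms refer to this sequence. By Theorem 6, C(f) − C(f*) = O(η). Hence (11) shows that each fast arc has load 1 + o(1) and each long highway arc has load n + o(1). Each short arc then has load at most n + 1 + o(1).

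Let D be the total load on the fast–slow connectors, and let $U=\sum_{a\text{ slow}}|a|f_a^H$. Flow conservation at the heads of the fast arcs gives J = N − 1 − D + o(1). We bound D through two inequalities.

*An exchange.* At each level j, let $y_j$ be the smaller of the loads on the fast–slow and slow–fast connectors. Subtract $y_j$ from both. Add $y_j$ to the slow–slow connector, the two ramps and the short arc. This preserves flow conservation.

The two reduced loads differ by o(1), because the fast and long highway arcs bring n + 1 + o(1) units to level j and take n + 1 + o(1) units away. So both loads are now o(1). In a path decomposition of the new flow, F + n + o(1) units therefore avoid all slow arcs. Assign these paths to the hurried class as far as possible, assign the rest arbitrarily, and call the result g.

Under the latencies of f, a path whose slow arcs have total length v has latency N + pv + o(1). The left side of Lemma 2 is thus η(pU + o(1)). Only short arcs contribute to the right side, and $\sum_jy_j\le D$. So the right side is at most $\omega((1+1/n)^pD+o(1))$. By the choice of ω,

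$$(1/F+1/S)\,U\le\zeta D+o(1). \tag{12}$$

*A count.* All players together travel a length N(F+n) + o(1) on fast and highway arcs. The hurried players account for N(F+n) − U + o(1) of it. So the thrifty players travel a length of at most U + o(1) on fast arcs.

Consider the fast–slow connectors at levels F ≤ j ≤ N − S. A hurried player on such a connector continues along a slow arc of length S. A thrifty player on it has just left a fast arc of length F. There are fewer than F + S other fast–slow connectors, and each carries at most 1 + o(1). Therefore

$$D\le(1/F+1/S)\,U+F+S+o(1). \tag{13}$$

*The limit.* By (12) and (13), D ≤ (F+S)/(1−ζ) + o(1). Substituting the resulting bound on J into (11) gives

$$\liminf_{h\to0}\frac{E_1-1}{h}\ge\frac{\zeta pFS}{(F+S)(1+1/n)^p}\cdot\frac{N-1-(F+S)/(1-\zeta)}{N\,(F+n+(p+1)S)} .$$

Let N → ∞, then F, S → ∞ with F/S → σ, and finally n → ∞ and ζ → 1. The right side tends to

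$$\frac{p\sigma}{(\sigma+1)(\sigma+\sigma^2)}=\frac{\sigma-1}{\sigma+1}=c_p. \qquad\square$$

For fixed K > 1 we have h → 0 as ε → ∞, and E₁ is non-increasing in ε. This answers our second question.

**Corollary 3.** *Fix p ≥ 1 and K > 1. Then $E\ge E_1>1$ for every finite ε. As ε → ∞,*

$$E-1\sim\frac{p}{p+2}\cdot\frac{(p+1)(1-1/K)}{\varepsilon},\qquad E_1-1\sim\frac{\sqrt{p+1}-1}{\sqrt{p+1}+1}\cdot\frac{(p+1)(1-1/K)}{\varepsilon}.$$
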